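# Variable length Markov chains and the limits of unicity criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether existence and unicity of a stationary measure for a binary variable length Markov chain can be decided by Borel conditions on the data. Say that a context tree *forces unicity* if every choice of positive transition probabilities gives at most one stationary measure. Graft on the $n$th tooth of the infinite comb a finite tree of height at most $f(n)$. If $f(n)=O(n)$, all the resulting trees force unicity. If $f(n)/n\to\infty$, those which do form a complete coanalytic set, so no Borel condition on the shape of a tree characterizes them.

We then include the transition probabilities in the data. We give necessary and sufficient conditions for existence and for unicity when these probabilities are positive, or when only finitely many infinite branches are periodic. When zero probabilities are allowed, we exhibit one context tree, with denumerably many infinite branches, on which neither property is Borel.

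**Contents.** 1. Introduction. 2. Context trees, chains and criteria. 3. Stationary variable length Markov chains. 4. Examples. 5. Some remarks, extensions and open problems.

## 1 Introduction

A variable length Markov chain (VLMC) writes a random sequence one letter at a time. Before each letter, it reads the past backwards until it recognizes a *context*, and it draws the letter from a distribution attached to that context. The contexts are the leaves of a tree, an idea due to Rissanen [11]. When the tree is infinite, the first question is whether the chain has a stationary probability measure, and whether it has only one.

Cénac, Chauvin, Paccaut and Pouyanne [2] set up the model for trees with at most denumerably many leaves, and showed that a stationary VLMC is a dynamical source. They settled the question for two trees, the infinite comb and the bamboo blossom, vanishing transition probabilities included. The answers involve the convergence of a series and the non-vanishing of a determinant. In [2, Section 5.1], they expect an analogous statement for every context tree with finitely or denumerably many infinite branches.

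Later work has followed two lines. The first looks for conditions on the tree and its probabilities together. For *non-null* chains, whose transition probabilities are all positive, Cénac, Chauvin, Noûs, Paccaut and Pouyanne [4] identify the stationary measures with suitably normalized fixed vectors of a possibly infinite matrix. The second looks for shapes of trees that guarantee unicity. In [3], a non-null VLMC is shown to have at most one stationary measure when its tree is contained in a *stable* context tree. For probabilities bounded away from zero, Gallo [8] and Ferreira, Gallo and Paccaut [6] obtain unicity from bounds on the length of the contexts or on the growth of the tree.

We show that both lines meet an obstruction, and we locate it. By a *criterion* we mean a Borel condition on the data. This covers any statement built from series, limits, determinants, growth rates and quantifiers over words or integers.

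Our main result, Theorem 10, concerns the shape of the tree and non-null chains. Graft on the $n$th tooth of the comb any finite tree of height at most $f(n)$. When $f(n)=O(n)$, unicity holds for all grafts and all positive probabilities. When $f(n)/n\to\infty$, however slowly, the trees on which unicity holds for all positive probabilities form a complete coanalytic set. Hence no criterion describes them, although each has a single infinite branch. The first half is a case of Corollary 9, which extends the theorem of [3] to contexts longer by a constant factor. The second half shows that no unbounded monotone factor is allowed. It depends on the probabilities not being bounded away from zero (Proposition 14).

We also settle the expectation of [2], read as a request for a criterion. It is correct when the chain is non-null, or when only finitely many infinite branches are periodic (Theorem 6). It is false in general. On one explicit context tree, with zero probabilities allowed, existence is complete analytic and unicity is complete coanalytic (Theorem 13).

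Several ideas are borrowed. Reduction from ill-founded trees is the classical method behind the theorem of Solovay and Kaufman on sets of uniqueness for trigonometric series (see [10]). Foreman, Rudolph and Weiss [7] used it for measure-preserving systems. Passing a sign from large scales down to small ones comes from Bramson and Kalikow [1]. The words of Section 4.2 are rank one constructions (see [5]). Lemmas 5 and 8 are close to Theorems 1–3 of [6], and we prove the versions we need.

Section 2 contains the definitions and Section 3 the positive results. Section 4 treats two examples, the "grafted comb" and the "fern", which give the two negative results. Section 5 adds two complements and some questions.

## 2 Context trees, chains and criteria

### 2.1 Words and context trees

The alphabet is $\mathcal A=\{0,1\}$, and $\mathbb N$ contains $0$. We write $\mathcal W$ for the set of finite words and $\mathcal L$ for the set of left-infinite words, called *pasts*. To avoid reversals, we write the nodes of a tree in chronological order, with the most recent letter on the right.

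**Definition 1 (Context tree).** A *tree* is given by its set $\mathcal I\subset\mathcal W$ of internal nodes, which is nonempty and closed under taking suffixes. A *finite context* is a word outside $\mathcal I$ whose proper suffixes all lie in $\mathcal I$. An *infinite context*, or infinite branch, is a past whose finite suffixes all lie in $\mathcal I$. The infinite contexts form a closed set $\mathcal K\subset\mathcal L$. The tree is a *context tree* if $\mathcal K$ is at most denumerable.

Let $\mathcal C$ be the set of all contexts. Each past $x$ ends with exactly one context, whose length is denoted by $\ell(x)\le\infty$. A tree is *stable* if $\mathcal I$ is also closed under taking prefixes. In that case $\ell(x\alpha)\le\ell(x)+1$ for each letter $\alpha$.

The *infinite comb* is the stable tree $\mathcal I=\{0^n:n\ge0\}$. Its contexts are the *teeth* $10^n$ and the past $0^\infty$.

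### 2.2 The chain and its stationary measures

A *probabilization* is a family $q=(q_c)_{c\in\mathcal C}$ of probability measures on $\mathcal A$. We identify it with the point $(q_c(1))_c$ of $[0,1]^{\mathcal C}$. It is *non-null* if all the $q_c(\alpha)$ are positive, and *uniformly non-null* if their infimum is positive. We write $q(\alpha\mid x)=q_c(\alpha)$ when $c$ is the context of $x$, and use the same notation for finite words outside $\mathcal I$.

The VLMC is the Markov chain on $\mathcal L$ that moves from $x$ to $x\alpha$ with probability $q(\alpha\mid x)$. We identify its stationary probability measures with the shift-invariant laws of sequences $(X_t)_{t\in\mathbb Z}$ such that
$$\mathbf P(X_1=\alpha\mid U_0)=q(\alpha\mid U_0)\quad\text{a.s.},\qquad U_t:=\cdots X_{t-1}X_t. \tag{1}$$
The word *invariant* refers to the shift alone, whereas *stationary* includes (1). For an invariant probability $\mu$, we write $\mu(w)$ for the probability that $U_0$ ends with $w$.

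**Definition 2 (Forcing unicity).** A context tree *forces unicity* if each of its non-null probabilizations has at most one stationary measure.

### 2.3 Criteria

A subset of a Polish space is *analytic* if it is the projection of a Borel subset of a product with another Polish space. It is *complete analytic* if, moreover, every analytic subset of a zero-dimensional Polish space is its preimage under a continuous map. The complements of such sets are called *coanalytic* and *complete coanalytic*. Complete sets are not Borel.

An *index tree* is a nonempty set $S$ of finite sequences of nonnegative integers that is closed under taking prefixes. Index trees form a compact space for the product topology. A *path* of $S$ is a sequence $\beta\in\mathbb N^{\mathbb N}$ whose prefixes $\beta|k$ all belong to $S$.

**Theorem 3 ([9, Theorem 27.1]).** *The set of index trees that have a path is complete analytic.*

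## 3 Stationary variable length Markov chains

### 3.1 General facts

Fix a probabilized context tree. Let $P_n$ be the set of invariant probabilities $\mu$ such that
$$\mu(w\alpha)=\mu(w)\,q(\alpha\mid w)\qquad\text{for all }\alpha\in\mathcal A\text{ and }w\notin\mathcal I\text{ with }|w|\le n. \tag{2}$$
These sets are compact and decrease with $n$. They are nonempty, since (2) can be completed into the transitions of a Markov chain of order $n$.

**Definition 4 (Weak solution, false cycle).** A *weak solution* is an element of $\bigcap_nP_n$, that is, an invariant probability satisfying (1) on the event $\{U_0\notin\mathcal K\}$. A *false cycle* is a periodic orbit whose uniform measure is a weak solution but is not stationary.

**Lemma 5.**

*(i) Almost every ergodic component of a weak solution is a weak solution. The same holds for stationary measures.*

*(ii) An ergodic invariant probability under which $U_0$ has an atom is carried by a periodic orbit. Every weak solution is a mixture, possibly trivial, of a stationary measure and a measure carried by false cycles.*

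*(iii) If $q$ is non-null, a stationary measure gives positive mass to every word, and $U_0$ has no atom under it.*

**Proof.** (i) By the ergodic theorem for the inverse shift, each invariant event agrees almost surely with an event determined by $U_0$. Hence the variable
$$\mathbf 1_{\{U_0\text{ ends with }w\}}\big(\mathbf 1_{\{X_1=\alpha\}}-q(\alpha\mid U_0)\big)$$
has zero conditional expectation given the invariant $\sigma$-algebra. This holds for all $w\notin\mathcal I$ in the first case, and for all $w$ in the second. These denumerably many identities are the required equations for the components.

(ii) If $x$ is an atom, then almost surely $U_t=x$ for infinitely many $t>0$. So $x$ is periodic, and so is the whole sequence. Since $\mathcal K$ is at most denumerable, an ergodic weak solution that is not periodic gives it no mass, and is therefore stationary. The decomposition follows from (i).

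(iii) Positivity follows from (1) by induction on the length of the word. It holds for the ergodic components too, so they are not periodic, and (ii) applies. ∎

### 3.2 A necessary and sufficient condition

Let $\mathcal V$ be the set of words that occur in no false cycle. For words $u,v$, put
$$M_n(v)=\max_{\mu\in P_n}\mu(v),\qquad \Delta_n(u,v)=\max_{\mu,\nu\in P_n}\big|\mu(u)\nu(v)-\mu(v)\nu(u)\big|.$$
When $|u|,|v|\le n+1$, these are maxima over a polytope determined by the first $n$ levels of the tree. It consists of the probability vectors on $\mathcal A^{n+1}$ that satisfy (2) and whose two marginals on $\mathcal A^n$ agree.

**Theorem 6 (A criterion).** *Assume that $q$ is non-null, or that only finitely many infinite contexts are periodic.*

*(i) A stationary measure exists if and only if $\lim_nM_n(v)>0$ for some $v\in\mathcal V$.*

*(ii) There is at most one if and only if $\lim_n\Delta_n(u,v)=0$ for all $u,v\in\mathcal V$.*

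**Proof.** Let $Z$ be the closure of the union of the false cycles. It is the set of sequences containing no word of $\mathcal V$. We first check that stationary measures give $Z$ no mass.

Suppose that $q$ is non-null. Along a false cycle, a transition from a past outside $\mathcal K$ would need probability one, so all pasts of the cycle lie in $\mathcal K$. As $\mathcal K$ is closed, the same holds on $Z$, and Lemma 5(iii) applies. Under the other assumption, there are finitely many false cycles, since each has a past in $\mathcal K$. Then $Z$ is their union, and Lemma 5(i) applies.

The complement of $Z$ is a union of cylinders based on words of $\mathcal V$, and $\mathcal V$ is closed under extension on either side. So the vector $(\pi(v))_{v\in\mathcal V}$ of a stationary measure $\pi$ is nonzero, and it determines $\pi$ even if it is known only up to a factor. By Lemma 5(ii), the vector of a weak solution is zero or a multiple of the vector of a stationary measure.

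Thus a stationary measure exists exactly when some weak solution has a nonzero vector. There is at most one exactly when all these vectors are collinear. By compactness, the limits of $M_n$ and $\Delta_n$ are the corresponding maxima over weak solutions. ∎

On a given tree, both conditions are Borel in $q$. Indeed, there are denumerably many periodic orbits, and $M_n,\Delta_n$ are upper semicontinuous in $q$.

**Example 7.** For a non-null comb, the only false cycle is the zero sequence. With $c_k=\prod_{j<k}q(0\mid10^j)$, one finds $M_n(1)=1/(c_0+\dots+c_n)$. This gives back the condition $\sum c_k<\infty$ of [2].

### 3.3 Contexts that stop crossing the origin

The relation $X_1\cdots X_t\in\mathcal I$ says that the context of $U_t$ reaches back to time $0$ or earlier.

**Lemma 8.** *Let $q$ be non-null and let $\pi$ be an ergodic stationary measure. Suppose that, $\pi$-almost surely, $X_1\cdots X_t\in\mathcal I$ for only finitely many $t$. Then $\pi$ is the only stationary measure.*

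**Proof.** There is a word $w$, of length $m$ say, such that the event
$$E=\{X_1\cdots X_m=w,\ \ X_1\cdots X_t\notin\mathcal I\text{ for all }t\ge m\}$$
has positive $\pi$-measure. Let $\pi'$ be any ergodic stationary measure. By Lemma 5(iii), $\pi'(w)>0$.

Let $u$ be a word beginning with $w$ whose prefixes of length at least $m$ are outside $\mathcal I$. By (2), $\pi'(u)/\pi'(w)=\pi(u)/\pi(w)$. Summing over such words of length $t$ in a fixed cylinder, and letting $t\to\infty$, gives
$$\frac{\pi'(B\cap E)}{\pi'(w)}=\frac{\pi(B\cap E)}{\pi(w)}$$
for cylinders $B$, hence for every event $B$ determined by $X_1,X_2,\dots$

Take for $B$ the event that all word frequencies are those of $\pi$. Then $\pi'(B)>0$, so $\pi'=\pi$. Lemma 5(i) concludes. ∎

**Corollary 9.** *Let $\ell'$ be the length function of a stable context tree. A context tree whose length function satisfies $\ell\le C\ell'$, for some constant $C$, forces unicity.*

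**Proof.** Let $\pi$ be an ergodic stationary measure of a non-null probabilization. As $U_0$ has no atom, $\ell'(U_0)$ is almost surely finite. Choose $M$ such that $\ell'(U_0)\le M$ with positive probability.

By the ergodic theorem, the last time $\tau\le t$ with $\ell'(U_\tau)\le M$ satisfies $t-\tau=o(t)$ almost surely. Stability gives $\ell'(U_t)\le M+t-\tau$. So $\ell(U_t)=o(t)$, and Lemma 8 applies. ∎

## 4 Examples

### 4.1 The grafted comb

#### 4.1.1 The threshold

Let $f:\mathbb N\to\mathbb N$. Let $\mathfrak T_f$ be the set of trees whose internal nodes are the words $0^n$, together with some words $w0^n$ in which $w$ ends with $1$ and $|w|\le f(n)$. These are the combs with a graft of height at most $f(n)$ on the tooth $10^n$. Each has $0^\infty$ as its only infinite context. The set $\mathfrak T_f$ is compact in $\{0,1\}^{\mathcal W}$.

**Theorem 10 (Grafted combs that force unicity).**

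*(i) If $f(n)=O(n)$, every tree in $\mathfrak T_f$ forces unicity.*

*(ii) If $f(n)/n\to\infty$, the trees that force unicity form a complete coanalytic subset of $\mathfrak T_f$.*

Part (i) is Corollary 9 with the comb as the stable tree. Sections 4.1.2 to 4.1.5 prove (ii). Replacing $f(n)$ by $\min_{m\ge n}f(m)$, we may assume in the construction that $f$ is nondecreasing.

#### 4.1.2 Pruning the grafts

We attach a grafted comb to each index tree $S$. Its grafts are pruned by a statistical test, so that a context goes on reading only while certain patterns are as rare as some node of $S$ requires.

A *block* of *size* $r$ is a word $0^r1$. Inside a longer word, a block is *complete* if it is preceded by a $1$. For $w$ ending with $1$, let $b(w)$ be the number of its complete blocks.

The empty list is called *plausible*. A list of $b\ge1$ sizes is *plausible* if there is a sequence $s=(s(0),\dots,s(b-1))\in\{0,\dots,b\}^b$ with two properties:

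- **(P1)** for each $k<b$, the number of entries of the list equal to $2k+1$ is at most $\dfrac b{s(k)+1}+b^{3/4}$;
- **(P2)** each prefix of $s$ whose terms are all less than $b$ belongs to $S$.

Let $\mathcal I_S$ consist of the words $0^n$ and of the words $w0^n$, with $w$ ending in $1$, such that
$$|w|\le f(n),\quad\text{and the sizes of the last }b\text{ blocks of }w\text{ are plausible whenever }n\le b\le b(w). \tag{3}$$
This set is closed under suffixes, so it belongs to $\mathfrak T_f$. Whether a given word lies in $\mathcal I_S$ depends on finitely many nodes of $S$. Hence $S\mapsto\mathcal I_S$ is continuous. Note also that, for $w$ ending in $1$,
$$w0^n\in\mathcal I_S\ \Longrightarrow\ w0^{n+1}\in\mathcal I_S, \tag{4}$$
and that $w0^n\in\mathcal I_S$ for all large $n$.

#### 4.1.3 Two stationary measures yield a path

**Lemma 11.** *Suppose that a non-null probabilization of $\mathcal I_S$ has more than one stationary measure. Let $\pi$ be an ergodic one, and put $\gamma_k=\pi(10^{2k+1}1)/\pi(1)>0$. Then $S$ has a path $\beta$ with $\beta(k)\le1/\gamma_k$ for all $k$.*

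**Proof.** By Lemma 8 and the ergodic theorem, there is a sequence $X_1X_2\cdots$ that has the word frequencies of $\pi$ and satisfies $X_1\cdots X_t\in\mathcal I_S$ for infinitely many $t$. For large such $t$, write this word as $w0^n$, with $w$ ending in $1$. Then $b(w)/t\to\pi(1)$ and $n/t\to0$.

So $b(w)\ge n$ eventually, and the list of all complete blocks of $w$ is plausible by (3). Let $s_t$ witness this. The proportion of blocks of size $2k+1$ tends to $\gamma_k$, so (P1) gives $\limsup_t s_t(k)\le1/\gamma_k$ for each $k$.

Along a subsequence, $s_t$ converges coordinatewise to a sequence $\beta$ with the stated bound. Each prefix of $\beta$ is eventually a prefix of $s_t$ with terms less than $b(w)$. By (P2), it belongs to $S$. ∎

#### 4.1.4 A path yields two stationary measures

**Lemma 12.** *If $S$ has a path, some non-null probabilization of $\mathcal I_S$ has two distinct stationary measures.*

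Blocks will carry a level and a sign. Apart from rare exceptions, a block of level $i$ copies the sign of the last block of level at least $i$. It goes on emitting zeros until its context is long enough to see that block. Because $f(n)/n\to\infty$, this waiting costs only a fraction of the time.

**Proof.** Let $\beta$ be a path of $S$.

**Step 1. Parameters.** If $n>0$ is even, write $n=2^e\cdot(\text{odd})$. Its *level* is $\lceil e/2\rceil$ and its *sign* is $e\bmod2$. Zero and the odd integers have level $0$. The integers of a given level $i\ge1$ and a given sign form an arithmetic progression, which meets every interval $(y,y+2^{2i+1}]$ with $y\ge0$. A block has the level and sign of its size.

For $i\ge1$, choose $n_i$ such that $f(n)\ge2^{i+1}n$ for all $n\ge n_i$. Choose $a_i>0$ with
$$\sum_{i\ge1}a_i\,(n_i+2^{2i+1})\le\frac14 .$$
Then choose $\eta_n>0$, for $n\ge1$, so small that
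$$\sum_n n\eta_n\le\frac14,\qquad \eta_{2k+1}\le\frac1{\beta(k)+1},\qquad \sum_{n\text{ of level}\,\ge i}\eta_n\le2^{-i-1}a_{i+1}\quad(i\ge1). \tag{5}$$
This is possible because each $n$ appears in only finitely many of these conditions. Define $\eta_0>0$ by $\sum_{n\ge0}\eta_n+\sum_ia_i=1$.

**Step 2. The probabilization.** Let $x$ be a past ending with $1$, and let $i\ge1$. If $x$ has a complete block of level at least $i$, write $x=\cdots1w$, where $w$ begins with the most recent such block. Let $\rho_i(x)$ be the least $n$ that has level $i$, has the sign of that block, and satisfies $w0^n\in\mathcal I_S$. If there is no such block, put $\rho_i(x)=\infty$. Set
$$p_x(n)=\eta_n+\sum_{i\ge1}a_i\mathbf 1_{\{\rho_i(x)=n\}},\qquad q(1\mid x0^n)=\frac{p_x(n)}{1-\sum_{m<n}p_x(m)},$$
and $q(1\mid0^\infty)=1/2$. All these values of $q$ lie strictly between $0$ and $1$.

We must check that $q(1\mid x0^n)$ depends only on the context of $x0^n$. Suppose that $\rho_i(x)=m\le n$. By (4), $w0^n\in\mathcal I_S$, so this context ends with $1w0^n$. If $x'0^n$ has the same context, then $x'$ ends with $1w$ and $\rho_i(x')=m$. Hence $p_x(m)=p_{x'}(m)$ for all $m\le n$, as required.

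**Step 3. The signs.** Let $(\xi_j)_{j\in\mathbb Z}$ be i.i.d. variables that classify the indices. Index $j$ is *free of size $n$* with probability $\eta_n$, and a *copy of level $i$* with probability $a_i$. A free index has the level and sign of its size. The *parent* $j^-$ of a copy $j$ of level $i$ is the largest index before $j$ whose level is at least $i$.

Fix $\alpha\in\{0,1\}$. Starting from a copy $j$, follow the line of parents. If it reaches a free index, let $\sigma_j$ be the sign of that index. If it never does, put $\sigma_j=\alpha$. In both cases a copy has the same sign as its parent.

Given that $0$ is a copy of level $1$, its line is infinite with probability at least $1/2$. To see this, reveal $\xi_{-1},\xi_{-2},\dots$ in turn. Levels do not decrease along the line. Once the line has entered level $i$, it moves safely to a higher level unless a free index of level at least $i$ appears before the next copy of level greater than $i$. By (5), this has conditional probability at most $2^{-i-1}$. These bounds add up to $1/2$.

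**Step 4. The sizes.** We construct sizes $(R_j)$, equal to the prescribed ones at free indices and even at copies.

Plausibility involves only the odd entries of a list. So the plausibility of $(R_{j-b},\dots,R_{j-1})$ is determined in advance by $\xi$. Let $\Lambda_j$ be the largest $b$ for which this list is not plausible, and let $\Lambda'_j$ be the largest such $b<j-j^-$ when $j$ is a copy. Both are $0$ if there is no such $b$.

The sequence $s(k)=\min(\beta(k),b)$ satisfies (P2). By (5) and Hoeffding's inequality, it violates (P1) with probability at most $be^{-2\sqrt b}$. Therefore
$$\mathbf E\Lambda_0\le\sum_b b^2e^{-2\sqrt b}<\infty .$$

For a copy $j$ of level $i$, we require
$$R_j=\min\{n\text{ of level }i\text{ and sign }\sigma_j:\ f(n)\ge D_j,\ n>\Lambda'_j\},\qquad D_j=\sum_{j^-\le l<j}(R_l+1). \tag{6}$$
The right-hand side is a nondecreasing function of finitely many $R_l$. Start with size $0$ at all copies, and iterate (6) simultaneously at all copies. This gives an increasing family of sequences $R^{(t)}$. Each $R_j^{(t)}$ is a function of $(\xi_l)_{l\le j}$, and the construction commutes with the shift.

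If $0$ is a copy of level $i$, the choice of $n_i$ gives
$$R_0^{(t+1)}\le n_i+2^{2i+1}+\Lambda_0+2^{-i-1}D_0^{(t)}.$$
An index $l$ contributes to $D_j$ for at most one copy $j$ of level $i$, namely the first index after $l$ of level at least $i$. By stationarity,
$$\mathbf E\big[D_0^{(t)};\ 0\text{ is a copy of level }i\big]\le\mathbf ER_0^{(t)}+1 .$$
Summing over $i$ and adding the contribution of free indices, we get
$$\mathbf ER_0^{(t+1)}\le\tfrac12+\mathbf E\Lambda_0+\tfrac12\big(\mathbf ER_0^{(t)}+1\big).$$
The means are therefore bounded. The limit $R$ of the $R^{(t)}$ has finite mean. Since each coordinate is eventually constant, $R$ satisfies (6).

**Step 5. The measures.** Put $x_j=\cdots0^{R_{j-2}}1\,0^{R_{j-1}}1$. By (3), equation (6) says that $R_j=\rho_i(x_j)$ when $j$ is a copy of level $i$. Since $\xi_j$ is independent of $x_j$, the conditional law of $R_j$ given $x_j$ is $p_{x_j}$.

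Define a probability $\pi_\alpha$ on $\mathcal L$ by
$$\int F\,d\pi_\alpha=\frac1{\mathbf ER_0+1}\,\mathbf E\sum_{n=0}^{R_0}F(x_00^n).$$
Given $x_0$ and $R_0\ge n$, the event $R_0=n$ has probability $q(1\mid x_00^n)$. So one step of the VLMC replaces the sum, in expectation, by
$$\sum_{n=1}^{R_0}F(x_00^n)+F(x_1).$$
As $x_0$ and $x_1$ have the same law, $\pi_\alpha$ is stationary.

Finally, $\pi_\alpha(10^n1)/\pi_\alpha(1)=\mathbf P(R_0=n)$. By Step 3, the probability that $R_0$ has level $1$ and sign $1$ is larger for $\alpha=1$ than for $\alpha=0$, by at least $a_1/2$. Hence $\pi_0\ne\pi_1$. ∎

#### 4.1.5 End of the proof of Theorem 10

By Lemmas 11 and 12, $\mathcal I_S$ forces unicity if and only if $S$ has no path. In view of Theorem 3, it remains to check that the trees which do not force unicity form an analytic set.

Index the transition probabilities by all words, using only those attached to finite contexts. Consider the quadruples $(\mathcal I,q,\mu,\nu)$ in which $\mathcal I\in\mathfrak T_f$, $q\in(0,1)^{\mathcal W}$, and $\mu\ne\nu$ are weak solutions with $\lim\mu(0^n)=\lim\nu(0^n)=0$. They form a Borel set. By Lemma 5(iii), its projection on the first coordinate is the set in question. ∎

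### 4.2 The fern

We now fix the tree and let the probabilities vary. Theorem 6 dictates the form of a counterexample: it needs vanishing probabilities and infinitely many periodic infinite contexts.

**Theorem 13 (Stationary measures on the fern).** *There are a context tree and a continuous map $S\mapsto q^S\in\{0,\frac12,1\}^{\mathcal C}$ such that the ergodic stationary measures of $q^S$ are in bijection with the paths of the index tree $S$.*

*On this tree, the set of $q\in[0,1]^{\mathcal C}$ with at least one stationary measure is complete analytic. The set with at most one, and the set with exactly one, are complete coanalytic.*

#### 4.2.1 The tree and its probabilities

Fix a bijection $m$ from the finite sequences of nonnegative integers onto $\mathbb N$, with $m(\emptyset)=0$. Let $[s]$ be the block $0^{m(s)}1$, and put $r(s)=2^{|s|}(m(s)+1)$. Define words by
$$W_\emptyset=[\emptyset],\qquad W_{s'}=W_s^{\,r(s')}\,[s']\quad\text{when }s'\text{ extends }s\text{ by one term}.$$

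The finite contexts of the *fern* are the words
$$1\,[t]\,v\,0^n,\qquad n\ge0, \tag{7}$$
subject to the following condition. The word $v$ is a nonempty string of blocks, whose last block is $[s]$ say. As strings of blocks, $v$ is a final segment of $\cdots W_sW_s$, while $[t]v$ is not. In other words, one reads backwards until the periodic pattern announced by the last block breaks.

No word (7) is a proper suffix of another. So these words are the finite contexts of the tree whose internal nodes are the words having none of them as a suffix. An infinite context either has finitely many $1$'s or is of the form $\cdots W_sW_s0^n$. The fern is therefore a context tree.

Let $S$ be an index tree. Call the context (7) *regular* if three conditions hold:

- $s\in S$;
- $t$ strictly extends $s$;
- $v=W_s^j$ with $1\le j\le r(s')$, where $s'$ is the prefix of $t$ of length $|s|+1$.

Its *successor* is then $s^+=\emptyset$ if $j<r(s')$, and $s^+=s'$ if $j=r(s')$.

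Put $q_c^S(1)=1$ if $c$ is regular and $n=m(s^+)$. Put $q_c^S(1)=0$ at all other finite contexts, and $q_c^S(1)=1/2$ at infinite contexts. Each coordinate depends on at most one node of $S$, so $S\mapsto q^S$ is continuous.

#### 4.2.2 Stationary probability measures

**Proof of Theorem 13.**

**Step 1. The candidates.** Let $\beta\in\mathbb N^{\mathbb N}$ and write $W_k=W_{\beta|k}$. For $k\ge1$, the last block of $W_k$ occupies at most a fraction $2^{-k}$ of it. The frequencies of a word $u$ in $W_k$ and $W_{k+1}$ thus differ by at most $2^{-k-1}+|u|/|W_k|$, which is summable. Their limits $\pi_\beta(u)$ define an invariant probability.

For $l>k\ge1$, copies of $W_k$ cover at least a fraction $1-2^{-k}$ of $W_l$. So, with $\pi_\beta$-probability at least $1-2^{-k}$, the word $1[\beta|k]$ occurs within distance $|W_k|$ of the origin. This has two consequences:

- $\pi_\beta$ gives no mass to periodic orbits, because almost every sequence has complete blocks of unbounded size;
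- $\pi_\beta(1[s])>0$ exactly when $s$ is a prefix of $\beta$, so the measures $\pi_\beta$ are distinct.

**Step 2. Each path gives a stationary measure.** Let $\beta$ be a path of $S$. Consider an occurrence of a context (7) in $W_k$, followed by at least one letter. Its last block $[s]$ ends the $j$th copy of $W_s$ inside a copy of $W_{s'}$, where $s'=\beta|(|s|+1)$ and $1\le j\le r(s')$.

This copy of $W_{s'}$ is not at the start of $W_k$, since the periodic pattern would then be unbroken. It is therefore preceded by a block $[t]$ in which $t$ equals or extends $s'$. So the context is regular with $v=W_s^j$, and the next block of $W_k$ is $[s^+]$.

Thus, inside $W_k$, every finite context is followed by the letter that $q^S$ prescribes. Hence $\pi_\beta$ is a weak solution. It gives no mass to periodic orbits, so it is stationary by Lemma 5(ii).

**Step 3. There are no others.** Let $\pi$ be an ergodic stationary measure of $q^S$. If it charged $\mathcal K$, it would be periodic by Lemma 5(ii). This is impossible, since both letters have probability $1/2$ after an infinite context.

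In particular $\pi(0^\infty)=0$, so $1$'s occur infinitely often in both directions. The context at the end of each block must be regular, for otherwise only zeros would follow. So the past at the end of a block $[s]$ ends with $[t]W_s^j$, where $s\in S$, $j\ge1$, and $t$ strictly extends $s$. Applying this to $[t]$ and iterating, we find that this past is
$$\cdots W_{s_2}^{\,j_2}\,W_{s_1}^{\,j_1}\,W_{s_0}^{\,j_0},$$
where the $s_i$ belong to $S$ and each strictly extends the previous one.

They define a path $\beta$. The frequency of a word $u$ in $W_{s_i}^{j_i}\cdots W_{s_0}^{j_0}$ tends to $\pi_\beta(u)$ as $i\to\infty$. The ergodic theorem gives $\pi=\pi_\beta$.

Applied to the ergodic components of a stationary $\pi_\beta$, this also shows that $\pi_\beta$ is ergodic, because those components contain only blocks indexed by prefixes of $\beta$. The bijection is proved.

**Step 4. Complexity.** As $\mathcal C$ is denumerable, the relation "$\pi$ is stationary for $q$" is Borel in $(q,\pi)$. So having at least one stationary measure is an analytic property, and having at most one is coanalytic. Having exactly one is coanalytic by Luzin's theorem [9, Theorem 18.11]: the points above which a Borel set has a one-point section form a coanalytic set.

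Theorem 3 and the map $S\mapsto q^S$ show that the first property is complete. For the other two, let $S^+$ consist of the finite sequences of zeros and the sequences $(1,s)$ with $s\in S$. This index tree has exactly one path if $S$ has none, and at least two otherwise. The map $S\mapsto q^{S^+}$ is the required reduction. ∎

## 5 Some remarks, extensions and open problems

### 5.1 Probabilities bounded away from zero

Definition 2 uses non-nullness in the sense of [4]. Under the stronger assumption used in [6], a criterion on the tree does exist.

**Proposition 14.** *Among context trees, those on which every uniformly non-null probabilization has at most one stationary measure are singled out by a Borel condition on $\mathcal I$.*

**Proof.** Let $0<\varepsilon\le1/2$. Call an invariant probability $\mu$ *$\varepsilon$-positive* if $\mu(w\alpha)\ge\varepsilon\mu(w)$ for all $w$ and $\alpha$. Let $\delta_n(\varepsilon,v)$ be the maximum of $|\mu(v)-\nu(v)|$ over all $q$ with values in $[\varepsilon,1-\varepsilon]$ and all $\varepsilon$-positive $\mu,\nu\in P_n$. It depends only on the first $n$ levels of the tree.

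An $\varepsilon$-positive weak solution gives $U_0$ no atom, so it is stationary. Conversely, every stationary measure of such a $q$ is $\varepsilon$-positive. By compactness, the property in the statement holds if and only if $\delta_n(1/k,v)\to0$ for all $k\ge2$ and all words $v$. ∎

### 5.2 A failure of unicity that cannot be exhibited

**Corollary 15.** *There is a computable context tree, with one infinite branch, that does not force unicity, although each of its computable non-null probabilizations has at most one stationary measure.*

**Proof.** By a theorem of Kleene (see [12, Chapter 16]), some computable index tree $S$ has a path but no arithmetical path. Take $f(n)=n^2$. Then $\mathcal I_S$ is computable, and it does not force unicity by Lemma 12.

Suppose that a computable non-null $q$ has two stationary measures. Let $\varepsilon_k$ be the least transition probability at the finitely many contexts on the teeth $10^n$, $n\le2k+1$. In Lemma 11 we have $\gamma_k\ge\varepsilon_k^{2k+2}$. So $S$ has a path bounded by a computable function. The nodes of $S$ below this bound form an infinite, finitely branching, computable tree. Its leftmost path is arithmetical, a contradiction. ∎

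### 5.3 Open problems

Theorem 10 leaves out the functions with $\liminf f(n)/n<\infty=\limsup f(n)/n$. It would be interesting to find the exact condition on such an $f$ under which all trees of $\mathfrak T_f$ force unicity.

By Theorem 10, every Borel sufficient condition for forcing unicity misses some trees. In the theory of sets of uniqueness, the role of the missing criterion is taken by an ordinal rank [10]. Is there a probabilistically natural rank on the trees that force unicity, with those of Corollary 9 at the bottom?
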